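# A semi-definite complementarity formulation of the bilinear matrix inequality without rank conditions, and its size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a bilinear matrix inequality (BMI) with $p\times p$ coefficients in the variables $x\in\mathbb R^n$, $y\in\mathbb R^m$. For $m=p$, Mesbahi and Papavassilopoulos proved that it is feasible exactly when a semi-definite complementarity problem (SDCP) of order $p^2$ has a rank one solution for some unknown constant term $Q$. For every BMI we construct one SDCP, with $Q=-I$ and a linear map of the same form as theirs, whose solvability alone is equivalent to feasibility. Its order is at most $p+6\sqrt\kappa+10$, where $\kappa=\min\{nm,n\bar p,m\bar p\}$ and $\bar p=p(p+1)/2$. This is $O(p^{3/2})$ for $m\le p$. For $m=p$ and $n\ge\bar p$, the exponent $3/2$ is optimal in the worst case among formulations that return all feasible $y$ through linear equations and scaling, even with rank conditions and an unknown $Q$. The same exponent is a lower bound for SDCPs that preserve only feasibility and depend affinely on the data. If all feasible pairs $(x,y)$ are to be returned and $\max\{n,m\}\ge p$, the optimal worst-case order is $\Theta(p+\sqrt\kappa)$.

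*Keywords:* Bilinear matrix inequalities; Linear complementarity problem over cones; Extended formulations; Lower bounds

## 1. Introduction

Many synthesis problems of robust control can be written as a Bilinear Matrix Inequality (BMI) [16]. The data are symmetric $p\times p$ matrices $H_{ij}$, and one asks for $x\in\mathbb R^n$ and $y\in\mathbb R^m$ with

$$H(x,y):=\sum_{i=1}^n\sum_{j=1}^m x_iy_jH_{ij}\succ0. \tag{1}$$

We call $(n,m,p)$ the *format* of the BMI. The problem is NP-hard [18], and it is natural to ask how it relates to the standard nonconvex problems of optimization.

One such problem is the Semi-Definite Complementarity Problem. Given a symmetric $N\times N$ matrix $Q$ and a linear map $L$ on such matrices, SDCP$(Q,L)$ asks for $X$ with

$$X\succeq0,\qquad Q+L(X)\succeq0,\qquad X\bullet(Q+L(X))=0. \tag{2}$$

We call $N$ its *order*.

Mesbahi and Papavassilopoulos [12] take $m=p$ and build from the data a map $M(X)=\sum_iH_iXH_i'$ on matrices of order $p^2$. Let $\mathcal C$ be the cone of symmetric $A$ with $(\operatorname{vec}Z)'A(\operatorname{vec}Z)\ge0$ for all $Z\succeq0$. Their main result [12, Theorem 18] says that (1) is solvable if and only if SDCP$(Q,M)$ has a *rank one* solution for *some* $Q\in-\operatorname{int}\mathcal C$. It leaves three questions:

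1. Can $Q$ be fixed in advance, for all data?
2. Can the rank condition be removed?
3. How small can the order be?

Later work bears on the first two. A BMI lifts to a linear matrix inequality in a rank one matrix of order about $n+m$; see, e.g., Ibaraki and Tomizuka [10]. Ding, Sun and Ye [4] express rank constraints by complementarity, and Bai, Mitchell and Pang [1] pass from such constraints to completely positive programs. This route gives complementarity systems, with side constraints, of order proportional to $n+m+p$. That is still of order $p^2$ or more once $x$ contains a $p\times p$ matrix variable. When the bilinear term is given as a matrix product, it can instead be placed in a Gram matrix of bounded rank [14,17].

For general data with $m=p$, we know of no earlier formulation of order $o(p^2)$, and of no answer to the third question. The closest lower bounds concern convex lifts [8]. They count coefficients [9], degrees [6] or dimensions [11].

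In this paper we answer the three questions, replacing $M$ by another map of the form $\sum_sK_sXK_s'$. Put

$$\bar p=p(p+1)/2,\qquad \kappa=\min\{nm,\ n\bar p,\ m\bar p\}.$$

Theorem 5 gives one SDCP of order at most $p+6\sqrt\kappa+10$, with $Q=-I$, that is solvable exactly when (1) is. Each of its solutions yields both $x$ and $y$ by linear equations. In the setting of [12], the order drops from $p^2$ to $O(p^{3/2})$ for every $n$.

Most of the paper is devoted to worst-case lower bounds. For $m=p$ and $n\ge\bar p$, order $\Omega(p^{3/2})$ is necessary if the feasible $y$ are to be recovered linearly (Theorem 10). It is also necessary if only feasibility is preserved and the data enter affinely (Theorem 13). For linear recovery of the pairs $(x,y)$, Theorem 5 is optimal up to a constant factor whenever $\max\{n,m\}\ge p$ (Theorem 11). Theorems 10 and 11 allow any fixed semialgebraic constraint in place of complementarity.

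Comparing our hard instances with the $O(N^4)$ coefficients of an SDCP would give only the exponent $5/4$. We show instead that odd order derivatives of an optimal value depend on far fewer parameters than the problem does. The underlying idea is Wigner's "$2n+1$ rule" of perturbation theory (see [7]). We combine it with a limit argument that needs no constraint qualification.

Section 2 contains definitions and notation. Section 3 gives the formulation and then the lower bounds. Section 4 lists what remains open.

## 2. Preliminaries

In this section we say what it means for a formulation to preserve solutions, and we state the known results that are used later.

### 2.1. The SDCP and representations of the BMI

A linear map has *Kraus form* if it can be written as $L(X)=\sum_sK_sXK_s'$ with real matrices $K_s$. If $X=R'R$, then

$$X\bullet KXK'=\|RKR'\|_F^2. \tag{3}$$

Hence such a map is copositive on the positive semi-definite cone.

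Two sets are attached to a BMI:

$$\mathcal F(H)=\{(x,y)\mid H(x,y)\succ0\},\qquad \mathcal Y(H)=\{y\mid H(x,y)\succ0\text{ for some }x\}.$$

By Gordan's alternative for matrices [12, Proposition 2], $y\notin\mathcal Y(H)$ if and only if some nonzero $Z\succeq0$ satisfies

$$\sum_jy_j\,H_{ij}\bullet Z=0\qquad(1\le i\le n). \tag{4}$$

The next definition is a nonconvex version of the lifts of Gouveia, Parrilo and Thomas [8].

**Definition 1.** A set $\Gamma\subseteq\mathbb R^D$ *represents* a set $\mathcal S$ if there are matrices $A,B$ and a vector $c$ such that

$$\mathcal S=\{\lambda s\mid \lambda>0,\ Av+Bs=c\ \text{ for some } v\in\Gamma\}.$$

There is no restriction on the number of equations, or on how they depend on $\mathcal S$.

**Remark 2.** An SDCP of order $N$ consists of linear equations over the closed set

$$\Gamma_N=\{(X,Y)\mid X\succeq0,\ Y\succeq0,\ X\bullet Y=0\},\qquad D=N(N+1).$$

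One may adjoin to $\Gamma_N$ rank conditions, a factor of $X$, and an unknown $Q$ ranging over a fixed semialgebraic set. The result is semialgebraic and still has $D=O(N^2)$. The formulation of [12] is a representation of $\mathcal Y(H)$ of this kind: there $X=zz'$, and $y$ is a subvector of $z$.

### 2.2. Semialgebraic sets

We use the following standard facts [5, Chapters 2–4, 6, 7].

**(S1)** Sets and functions defined by first order formulas from semialgebraic data are semialgebraic. This covers infima, limits and derivatives. A semialgebraic family of nonempty sets has a semialgebraic selection.

**(S2)** Semialgebraic maps and closure do not increase dimension. The dimension of a finite union is the largest dimension of its members.

**(S3)** Given $s\ge1$ and finitely many semialgebraic sets and maps, there is a finite cylindrical decomposition into $C^s$ cells, compatible with the sets, on whose cells the maps are $C^s$. Each cell of $\mathbb R^D$ is the image of an open semialgebraic set in some $\mathbb R^e$, $e\le D$, under a semialgebraic $C^s$ bijection.

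In particular, a semialgebraic map on an open set is $C^s$ on a dense open subset. Also, suppose that $O$ is nonempty and open and that the decomposition is compatible with $O\times(0,\epsilon_1)$. Then some open cell contains $O'\times(0,\epsilon_0)$ for an open box $O'\subseteq O$ and some $\epsilon_0>0$. To see this, take the band just above $\epsilon=0$ over an open cell of $O$.

### 2.3. Notation

| Symbol | Meaning |
|---|---|
| $\mathbb S^p$, $\bar p$ | The real symmetric $p\times p$ matrices and their dimension $p(p+1)/2$; likewise $\bar q,\bar h,\bar N$. |
| $A'$, $A^+$ | Transpose and Moore–Penrose inverse. |
| $A\bullet B$, $\Vert A\Vert_F$ | The inner product $\operatorname{tr}AB'$ and its norm. |
| $\succeq$, $\succ$ | The positive semi-definite and positive definite orderings. |
| $e_i$ | The $i$th unit vector. |
| $[g]_u^j$ | The homogeneous part of degree $j$ of the Taylor expansion of $g$ at $u$. |

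## 3. The SDCP formulation of the BMI and its order

We first construct the SDCP. We then study derivatives of optimal values and use them to bound the order from below.

### 3.1. Two initial steps

The first step writes $H(x,y)$ through one product of small matrices. In the language of [3], it exhibits $H$ as a restriction of matrix multiplication. Packing a vector into a rectangular block is also used for convex lifts; see [11].

**Lemma 3.** *There are positive integers $a,b,c$, depending only on the format, with $a+b+c\le3\sqrt\kappa+3$, and linear maps $U:\mathbb R^n\to\mathbb R^{a\times b}$, $V:\mathbb R^m\to\mathbb R^{b\times c}$, $T:\mathbb R^{a\times c}\to\mathbb S^p$, such that*

$$H(x,y)=T(U(x)V(y)).$$

*One of the three maps depends linearly on the data, and the other two do not depend on the data.*

**Proof.** By transposition we may assume $m\le n$. Let $\mu\ge\nu$ be the two numbers $m$ and $\min\{n,\bar p\}$, so that $\kappa=\mu\nu$. Put $k=\lceil\sqrt{\mu/\nu}\,\rceil$ and $l=\lceil\mu/k\rceil$. An $l\times k$ matrix can store $\mu$ numbers, the other entries being zero. Since $1\le\nu\le\sqrt\kappa$,

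$$k+l+k\nu\le(\sqrt\kappa/\nu+1)+(\sqrt\kappa+1)+(\sqrt\kappa+\nu)\le3\sqrt\kappa+3.$$

In each case below, $(a,b,c)$ is a permutation of $(k,l,k\nu)$.

If $n\le\bar p$, let $U(x)\in\mathbb R^{l\times k}$ store $x$, and let $V(y)=[y_1I_k,\dots,y_mI_k]$. Every $x_iy_j$ is an entry of the product.

If $m\le\bar p<n$, let $U_j\in\mathbb R^{l\times k}$ store the upper triangle of $\sum_ix_iH_{ij}$. Take $U(x)=[U_1,\dots,U_m]$ and $V(y)=[y_1I_k,\dots,y_mI_k]'$. The product stores the upper triangle of $H(x,y)$.

If $\bar p<m$, let $V(y)\in\mathbb R^{l\times k}$ store $y$. Each of the $\bar p$ upper triangular entries of $H(x,y)$ equals $\operatorname{tr}(U_s(x)V(y))$ for a $k\times l$ matrix $U_s(x)$ that is linear in $x$. Stack these matrices to form $U(x)$. $\square$

The second step turns a list of constraints, one of them strict, into an SDCP with $Q=-I$. Linear equations are squared, as in Burer [2].

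**Lemma 4.** *Let $d\ge2$, and denote the last two diagonal entries of $Z\in\mathbb S^d$ by $\epsilon$ and $\theta$. Let $J\in\mathbb R^{d\times d}$, and let $\mathcal V\subseteq\mathbb S^d$ be a subspace in which every nonzero $Z\succeq0$ has $\theta>0$. There is a map $L$ of Kraus form on $\mathbb S^{d+2}$ such that the leading $d\times d$ blocks of the solutions of SDCP$(-I,L)$ are exactly the matrices satisfying*

$$Z\succeq0,\quad Z\in\mathcal V,\quad \operatorname{tr}Z=1,\quad Z\bullet JZJ'=0,\quad Z_{d-1,d}^2=\epsilon\theta>0. \tag{5}$$

**Proof.** Write $\mathcal V=\{Z\mid A_s\bullet Z=0,\ 1\le s\le\ell\}$ with $\ell\ge1$ and symmetric $A_s$ of spectral norm at most one. Border $A_s$, $J$ and $E:=I_d$ with two zero rows and columns. Put $K=e_{d-1}e_{d+1}'-e_de_d'$ and

$$L(X)=(E\bullet X)I+\frac1\ell\sum_s(A_s\bullet X)A_s+JXJ'+KXK'. \tag{6}$$

The first two terms add up to the average, over $s$ and the two signs, of $((E\pm A_s)\bullet X)(I\pm A_s)$. Here $E\pm A_s$ and $I\pm A_s$ are positive semi-definite. For $B=\sum b_jb_j'$ and $C=\sum c_ic_i'$ one has $(B\bullet X)C=\sum_{i,j}(c_ib_j')X(c_ib_j')'$. Thus $L$ has Kraus form.

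The last diagonal entry of $L(X)-I$ is $E\bullet X-1$. So every solution has $\operatorname{tr}X\ge E\bullet X\ge1$. Moreover,

$$X\bullet(L(X)-I)=(E\bullet X-1)\operatorname{tr}X+\frac1\ell\sum_s(A_s\bullet X)^2+X\bullet JXJ'+X\bullet KXK'.$$

At a solution all four terms are nonnegative, and therefore

$$X\succeq0,\quad E\bullet X=1,\quad A_s\bullet X=0\ \ (1\le s\le\ell),\quad X\bullet JXJ'=X\bullet KXK'=0. \tag{7}$$

Conversely, (7) gives $L(X)-I=JXJ'+KXK'\succeq0$ and complementarity. So (7) describes the solution set.

Let $X$ be the Gram matrix of vectors $g_1,\dots,g_{d+2}$. By (3), the condition $X\bullet KXK'=0$ means $g_{d-1}g_{d+1}'=g_dg_d'$. Under (7) we have $|g_d|^2=\theta>0$. Hence $g_{d-1}$ is a nonzero multiple of $g_d$, and (5) follows.

Conversely, a matrix satisfying (5) is the Gram matrix of vectors with $g_{d-1}=\alpha g_d$ and $\alpha\ne0$. Appending $g_{d+1}=g_d/\alpha$ and $g_{d+2}=0$ gives (7). $\square$

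### 3.2. The SDCP formulation of the BMI

We now combine the two steps. The matrix product is placed in a Gram matrix, as in [14,17], and the rank of that matrix is bounded through a complementary matrix, as in [4].

**Theorem 5.** *For each format there is an $N\le p+6\sqrt\kappa+10$ with the following property. For every BMI of that format one can construct a map $L$ of Kraus form on $\mathbb S^N$ such that the BMI has a solution if and only if SDCP$(-I,L)$ has a solution.*

*Every solution of the SDCP yields solutions $(x,y)$ of the BMI by linear equations, and every solution of the BMI arises in this way up to a positive factor. In particular, $\Gamma_N$ represents $\mathcal F(H)$ and $\mathcal Y(H)$.*

**Proof.** Take $a,b,c,U,V,T$ from Lemma 3, and put $q=a+b+c$ and $d=2q+p+2$. Denote the consecutive diagonal blocks of $Z\in\mathbb S^d$ by

$$G\in\mathbb S^q,\quad P\in\mathbb S^q,\quad S\in\mathbb S^p,\quad \epsilon,\quad\theta.$$

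Partition $G$ and $P$ according to $q=b+(a+c)$, and let $W$ be the upper right $a\times c$ block of $G_{22}$. Let $\mathcal V$ be the subspace of those $Z$ for which some $(x,y)$ satisfies

$$\begin{gathered}G_{11}=\theta I_b,\qquad P_{22}=\theta I_{a+c},\qquad G_{12}=[U(x)',\,V(y)],\\ S+\epsilon I_p=T(W),\qquad \operatorname{tr}Z=(q+2)\theta.\end{gathered} \tag{8}$$

The last equation gives the hypothesis of Lemma 4. Let $J$ have $I_q$ in the block row of $P$ and the block column of $G$, and zeros elsewhere. Then $Z\bullet JZJ'=G\bullet P$. Lemma 4 provides a map $L$ of order $N=2q+p+4\le p+6\sqrt\kappa+10$.

(Sufficiency) Let $Z$ be the leading block of a solution, and let $(x,y)$ be any pair satisfying (8). Since $G,P\succeq0$ and $G\bullet P=0$, we have $GP=0$. As $\theta>0$, the rank of $P$ is at least $a+c$, so the rank of $G$ is at most $b$. The Schur complement of $G_{11}$ therefore vanishes, that is, $G_{22}=G_{12}'G_{12}/\theta$. Hence $W=U(x)V(y)/\theta$, and

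$$H(x,y)=\theta\,T(W)=\theta(S+\epsilon I)\succ0.$$

(Necessity) Let $H(x,y)\succ0$ have least eigenvalue $\epsilon_0$, and put $F=[U(x)',V(y)]$. For $\rho>0$, let $Z$ be block diagonal with the blocks

$$G=[I,\rho F]'[I,\rho F],\qquad P=[-\rho F',I]'[-\rho F',I],\qquad S=\rho^2(H(x,y)-\epsilon_0I),$$

followed by the $2\times2$ block $ww'$, where $w=(\rho\sqrt{\epsilon_0},1)'$. Then $Z\succeq0$, $GP=0$, and $\operatorname{tr}Z=q+1+C\rho^2$ for a constant $C>0$.

For $\rho=C^{-1/2}$, the equations (8) hold with the pair $(\rho x,\rho y)$. They are homogeneous, so $Z/(q+2)$ satisfies (5). It therefore extends to a solution of the SDCP, which yields the pair $\rho(x,y)/(q+2)$.

Finally, (8) and $Y=L(X)-I$ represent $\mathcal F(H)$ over $\Gamma_N$. Eliminating $x$ from these linear equations gives a representation of $\mathcal Y(H)$. $\square$

For rational data, the map (6) is found in polynomial time by Gaussian elimination and scaling. If the Kraus form is not required, the elimination can be avoided.

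**Corollary 6.** *For each format there are linear maps $L_H$ of order $O(p+\sqrt\kappa+\sqrt{n+m})$, depending affinely on $H$, such that the BMI has a solution if and only if SDCP$(-I,L_H)$ has one.*

**Proof.** Enlarge $X$ by two diagonal blocks. The first has order $O(\sqrt{n+m})$, and $n+m$ of its entries above the diagonal serve as $(x,y)$. Any values of these entries occur in some positive semi-definite block. Now (8) is a system of $\bar q+\bar p+1$ linear equations $\alpha_s(X)=0$ that are affine in $H$.

The second block has order $q+p$. Since $q\ge3$, it supports $\bar q+\bar p+1$ linearly independent symmetric matrices $B_s$ of trace zero. Define $L_H$ by (6), with the second term replaced by $\sum_s\alpha_s(X)B_s$.

At a solution, the trace of the last block of $L_H(X)-I$ shows that $E\bullet X\ge1$. The matrix $L_H(X)-I$ is the direct sum of this block and the rest, so complementarity holds for each part. For the rest, it gives $E\bullet X=1$ and $X\bullet JXJ'=X\bullet KXK'=0$, as in Lemma 4. The last block is then positive semi-definite with trace zero, so all $\alpha_s(X)$ vanish.

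Conversely, these conditions make any $X\succeq0$ a solution. They are the conditions (7), and the proof of Theorem 5 applies. $\square$

### 3.3. Derivatives of optimal values

Complementarity constraints are degenerate, so their optimal values cannot be differentiated by the usual sensitivity theorems. We work with penalty functions and pass to the limit.

Let $\Sigma$ be a closed set of forms of degree $j\ge1$ in $r$ variables, and let $O\subseteq\mathbb R^r$ be an open ball. Call a semialgebraic function $g:O\to\mathbb R$ *$\Sigma$-admissible* if, for a dense set of points $u\in O$, it is $C^j$ near $u$ and $[g]^j_u\in\Sigma$. By continuity, $[g]_u^j\in\Sigma$ then holds at every point near which $g$ is $C^j$.

The next lemma rests on the familiar generic convergence of derivatives in semialgebraic families. We include the proof.

**Lemma 7.** *Let $g$ be semialgebraic on $O\times(0,1)$, and suppose that $g(u,\epsilon)\to f(u)\in\mathbb R$ for each $u$ as $\epsilon\to0$. If every $g(\cdot,\epsilon)$ is $\Sigma$-admissible, then so is $f$.*

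**Proof.** The function $f$ is semialgebraic by (S1). Applying (S3) twice, we find in any nonempty open subset of $O$ a box $O'$, and an $\epsilon_0>0$, such that:

- $f$ is $C^{j+1}$ on $O'$, and $g$ is $C^{j+1}$ on $O'\times(0,\epsilon_0)$;
- each partial derivative of $g$ of order at most $j+1$ has constant sign on $O'\times(0,\epsilon_0)$.

We claim that $\partial_u^\alpha g(u,\epsilon)\to\partial^\alpha f(u)$ for all $u\in O'$ and $|\alpha|\le j$. This holds for $\alpha=0$. Suppose that it holds for some $\alpha$ with $|\alpha|<j$, and fix $u$ and $i$. The functions $\psi_\epsilon(t)=\partial_u^\alpha g(u+te_i,\epsilon)$ are convex or concave on a common interval around $0$. So $\psi_\epsilon'(0)$ lies between the two quotients $(\psi_\epsilon(\pm t)-\psi_\epsilon(0))/(\pm t)$. Letting first $\epsilon\to0$ and then $t\to0$ proves the claim for $\alpha+e_i$.

Since $\Sigma$ is closed, $[f]_u^j\in\Sigma$ on $O'$. $\square$

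**Lemma 8.** *Let $\Gamma$ be closed and semialgebraic, let $\varphi(u,v)$ be a polynomial that is affine in $v$, and let $\Psi(u,v)$ be a polynomial map. Suppose that*

$$f(u)=\inf\{\varphi(u,v)\mid v\in\Gamma,\ \Psi(u,v)=0\}$$

*is finite on $O$. Suppose also that, for all $\delta,\epsilon\in(0,1)$, the function*

$$g_{\delta\epsilon}(u)=\min_{v\in\Gamma}\Phi(u,v),\qquad \Phi=\varphi+\delta|v|^2+\epsilon^{-1}|\Psi|^2, \tag{9}$$

*is $\Sigma$-admissible. Then $f$ is $\Sigma$-admissible.*

**Proof.** Fix $u$ and $\delta$. The function $\varphi+\delta|v|^2$ is coercive in $v$, so the minimum in (9) exists. Let $g_\delta(u)$ be the minimum of $\varphi+\delta|v|^2$ over $v\in\Gamma$ with $\Psi=0$.

We have $g_{\delta\epsilon}(u)\le g_\delta(u)$. Hence, as $\epsilon\to0$, the minimizers in (9) stay bounded and satisfy $|\Psi|^2=O(\epsilon)$. Their limit points are feasible, so $g_{\delta\epsilon}(u)\to g_\delta(u)$. Testing with a fixed, nearly optimal $v$ shows that $g_\delta(u)\to f(u)$ as $\delta\to0$. Now apply Lemma 7 twice. $\square$

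The following proposition is the main tool. Its point is that $\Sigma$ does not depend on the linear equations of the representation.

**Proposition 9.** *Let $\Gamma\subseteq\mathbb R^D$ be semialgebraic, and let $r,k\ge1$. There is a semialgebraic set $\Sigma$ of forms of degree $2k+1$ in $r$ variables, with*

$$\dim\Sigma\le2(D+2)\binom{r+k}{k},$$

*that has the following property. Let $\mathcal S$ be any set represented by $\Gamma$, and let $\sigma(u,w)$ and $\gamma(u)$ be affine maps. If*

$$f(u)=\inf_w\{\gamma(u)'w\mid\sigma(u,w)\in\mathcal S\} \tag{10}$$

*is finite and smooth on an open ball $O\subseteq\mathbb R^r$, then $[f]_u^{2k+1}\in\Sigma$ for all $u\in O$.*

**Proof.** (1) *Reduction to a quadratic objective.* With $A,B,c$ as in Definition 1, $s\in\mathcal S$ if and only if $A(\lambda v)+Bs=\lambda c$ for some point of

$$\{(\lambda v,\lambda)\mid\lambda>0,\ v\in\Gamma\}\subseteq\mathbb R^{D+1}.$$

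This set is a finite union of sets $\{h_0=0,\ h_1>0,\dots,h_i>0\}$ with polynomials $h_0,\dots,h_i$. Using one more coordinate $\tau$, replace each of them by

$$\{h_0=0,\ h_1\ge0,\dots,h_i\ge0,\ \tau h_1\cdots h_i=1\},$$

which projects onto it. The union is a closed semialgebraic set $\Gamma^\circ\subseteq\mathbb R^{D+2}$ that depends only on $\Gamma$.

The condition $\sigma(u,w)\in\mathcal S$ now says that $Cw=\beta(u,v)$ for some $v\in\Gamma^\circ$, where $C$ is a matrix and $\beta$ is affine. Since $f(u)$ is finite, $\gamma(u)$ is orthogonal to $\ker C$. Therefore $f$ has the form considered in Lemma 8, over $\Gamma^\circ$, with

$$\varphi=\gamma(u)'C^+\beta(u,v),\qquad\Psi=(I-CC^+)\beta(u,v).$$

Consequently $\Phi$ in (9) has total degree at most two in $(u,v)$.

(2) *Definition of $\Sigma$.* By (S3), $\Gamma^\circ$ is a finite union of cells $\phi_i(\Omega_i)$, where $\Omega_i$ is open in a space of dimension at most $D+2$ and $\phi_i$ is a semialgebraic $C^{2k+2}$ bijection. Let $\Sigma$ be the closure of the set of all forms

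$$[\Lambda'\,\phi_i(\omega)]_0^{2k+1}.$$

Here $\Lambda(u)$ and $\omega(u)$ range over the polynomial maps of degree at most $k$ with $\omega(0)\in\Omega_i$. The form is a semialgebraic function of their coefficients, of which there are at most $2(D+2)\binom{r+k}k$. The dimension bound follows from (S2).

(3) *Admissibility.* By Lemma 8, it suffices to show that $g=g_{\delta\epsilon}$ is $\Sigma$-admissible. Choose a semialgebraic minimizer in (9). By (S3), every nonempty open subset of $O$ contains a point near which this minimizer equals $\phi_i(z(u))$, with a fixed $i$ and a $C^{2k+2}$ map $z$. Translate this point to $0$. The translation keeps $\Phi$ quadratic.

Let $\omega$ be the Taylor polynomial of $z$ of degree $k$. Since $\Omega_i$ is open, $z(u)$ is a critical point of $\Phi(u,\phi_i(\cdot))$. As $\omega-z=O(|u|^{k+1})$, we obtain

$$g(u)=\Phi\big(u,\phi_i(\omega(u))\big)+O(|u|^{2k+2}).$$

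Let $v_k$ be the Taylor polynomial of $\phi_i\circ\omega$ of degree $k$, and put $\Lambda(u)=\nabla_v\Phi(u,v_k(u))$. Because $\Phi$ is quadratic, $\Lambda$ is a polynomial map of degree at most $k$. Expanding $\Phi(u,\cdot)$ around $v_k$ gives

$$g=\big\{\Phi(u,v_k)-\Lambda'v_k\big\}+\Lambda'\phi_i(\omega)+O(|u|^{2k+2}).$$

The expression in braces is a polynomial of degree at most $2k$. Hence $[g]_0^{2k+1}=[\Lambda'\phi_i(\omega)]_0^{2k+1}\in\Sigma$. $\square$

### 3.4. Formulations that preserve solutions

We begin with the setting of [12], where only $y$ is recovered. The proof shows that an arbitrary quintic in about $p/2$ variables appears in the boundary of some $\mathcal Y(H)$.

**Theorem 10.** *Let $m\ge p$ and $n\ge\bar p$. If a semialgebraic set $\Gamma\subseteq\mathbb R^D$ represents $\mathcal Y(H)$ for every BMI of format $(n,m,p)$, then $D+2\ge p^3/960$.*

**Proof.** The claim is trivial for $p<6$. Otherwise put $r=\lfloor p/2\rfloor-1\ge2$. Then

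$$r+2\le m,\qquad r^2+3r\le r(2r+1)\le\binom{p-1}2.$$

Let $f$ be any quintic form in $u\in\mathbb R^r$. With suitable linear forms $\ell_{abcd}$,

$$f(u)=\sum_{a\le b}\ \sum_{c\le d}u_au_b\,\ell_{abcd}(u)\,u_cu_d.$$

Call the first $r+2$ coordinates of $y$ by the names $y_0,t,u$. For $Z\in\mathbb S^p$, put $z_0=Z_{11}$. In the leading block of $Z$ of order $p-1$, choose $r^2+3r$ distinct entries above the diagonal, and name them $z_c$, $z_{cd}$ ($c\le d$), $w_{ab}$ ($a\le b$) and $w_a$. Consider the equations

$$y_0z_c=u_cz_0,\qquad y_0z_{cd}=u_dz_c,\qquad y_0w_{ab}=\sum_{c\le d}\ell_{abcd}(u)z_{cd},$$

$$y_0w_a=\sum_{b\ge a}u_bw_{ab},\qquad y_0Z_{pp}=\sum_au_aw_a-tz_0.$$

Add $y_0Z_{ii}=y_0z_0$ for $1<i<p$, and $y_0Z_{ij}=0$ for every unnamed entry with $i<j$. These are $\bar p-1$ equations, each bilinear in $(y,Z)$. They are therefore the equations (4) of a BMI of format $(n,m,p)$, whose remaining $H_{ij}$ are zero.

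For $y_0=1$, successive substitution shows that the solutions $Z$ are the multiples of

$$\operatorname{diag}\big(I_{p-1}+R(u),\ f(u)-t\big),$$

where $R$ is polynomial and $R(0)=0$. For small $u$ the first block is positive definite. A nonzero solution $Z\succeq0$ then exists exactly when $t\le f(u)$. By Gordan's alternative,

$$f(u)=\inf\{t\mid(1,t,u,0)\in\mathcal Y(H)\}\qquad\text{for }u\text{ near }0.$$

Thus the set $\Sigma$ of Proposition 9, for $k=2$, contains every quintic form. This gives $\binom{r+4}5\le2(D+2)\binom{r+2}2$. Since $r\ge(p-3)/2$,

$$D+2\ge\frac{r(r+3)(r+4)}{120}\ge\frac{(p-3)(p+3)(p+5)}{960}\ge\frac{p^3}{960}.\qquad\square$$

When both $x$ and $y$ are recovered, cubic forms suffice, and they give a bound for every format.

**Theorem 11.** *Put $p_0=\min\{p,\max\{n,m\}\}$. If a semialgebraic set $\Gamma\subseteq\mathbb R^D$ represents $\mathcal F(H)$ for every BMI of format $(n,m,p)$, then*

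$$D+2\ge\max\{p_0^2/36,\ \kappa/144\}.$$

**Proof.** By symmetry assume $m\le n$, so that $\kappa=m\min\{n,\bar p\}$. We use Proposition 9 with $k=1$.

(1) For the first bound we may assume $p_0\ge3$. Put $r=p_0-2$, and call the first $r+2$ coordinates of $x$ by the names $x_0,t,u$. For a linear map $C:\mathbb R^r\to\mathbb S^r$, let

$$H(x,y)=y_1\operatorname{diag}\left(\begin{pmatrix}t&u'\\u&x_0I_r-C(u)\end{pmatrix},\ x_0I_{p-r-1}\right).$$

Set $x_0=y_1=1$ and set the unused coordinates to zero. For small $u$, the infimum of the feasible $t$ is $f(u)=u'(I-C(u))^{-1}u$. Its cubic part at $0$ is $u'C(u)u$, which is an arbitrary cubic form. Hence $\binom{r+2}3\le2(D+2)(r+1)$, and

$$D+2\ge p_0(p_0-2)/12\ge p_0^2/36.$$

(2) If $m=1$ then $\kappa\le p_0^2$, and if $n\le2$ then $\kappa\le4$. For the second bound we may therefore assume $m\ge2$ and $n\ge3$.

Let $h\le p$ be the largest positive integer with $\bar h\le(n-1)/2$. If $h<p$, then $3\bar h\ge(h+1)(h+2)/2\ge n/2$. So in all cases $\bar h\ge\min\{n,\bar p\}/6$. Put $n_1=n-1-\bar h\ge n/3$.

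Write $x=(x_0,\xi,W)\in\mathbb R\times\mathbb R^{n_1}\times\mathbb S^h$ and $y=(y_0,\eta)\in\mathbb R\times\mathbb R^{m-1}$. For any bilinear map $T(\xi,\eta)$ with values in $\mathbb S^h$, let

$$H(x,y)=\operatorname{diag}\big(y_0W-T(\xi,\eta),\ x_0y_0I_{p-h}\big).$$

For $u=(\xi,\eta,Z)$ with $Z\in\mathbb S^h$ and $Z\succ0$,

$$\inf_W\{Z\bullet W\mid((1,\xi,W),(1,\eta))\in\mathcal F(H)\}=Z\bullet T(\xi,\eta).$$

This function is of type (10). It is a cubic form in $r=n+m-2$ variables, so it equals its own cubic Taylor part at every point. As $T$ varies, these forms fill a space of dimension $n_1(m-1)\bar h\ge n\kappa/36$. Hence

$$n\kappa/36\le2(D+2)(r+1)\le4n(D+2).\qquad\square$$

We can now answer the third question of the Introduction.

**Corollary 12.** *Let $N_{\mathcal Y}$ and $N_{\mathcal F}$ be the least orders $N\ge1$ for which $\Gamma_N$ represents $\mathcal Y(H)$, respectively $\mathcal F(H)$, for every BMI of format $(n,m,p)$.*

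1. *If $m=p$ and $n\ge\bar p$, then $\;p^{3/2}/31-1\le N_{\mathcal Y}\le6p^{3/2}+p+10$.*
2. *If $\max\{n,m\}\ge p$, then $\;(p+\sqrt\kappa)/18-1\le N_{\mathcal F}\le p+6\sqrt\kappa+10$.*

*Up to the constants, the lower bounds persist if rank conditions and an unknown $Q$ are allowed as in Remark 2.*

**Proof.** The upper bounds follow from Theorem 5, since $\kappa\le p^3$ for $m=p$. For $\Gamma_N$ we have $D+2\le(N+1)^2$, and for the sets of Remark 2 we have $D=O(N^2)$. Now apply Theorems 10 and 11. $\square$

### 3.5. Formulations that preserve only feasibility

If solutions need not be preserved, a lower bound must restrict how the SDCP depends on the data. Otherwise one could decide the BMI first and then write down a trivial SDCP. We treat affine dependence, as in Corollary 6.

The proof bounds the rank of a matrix of partial derivatives, in the spirit of [13], for a map that factors through a quadratic map, as in [15].

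**Theorem 13.** *Let $p\ge5$, $m\ge p$ and $n\ge\bar p$. Let $Q_H$ and $L_H$, of order $N$, depend affinely on $H$. Suppose that, for every $H$ of format $(n,m,p)$, the BMI is solvable if and only if SDCP$(Q_H,L_H)$ is. Then*

$$N+1\ge\tfrac12\lfloor(p-2)/3\rfloor^{3/2}.$$

**Proof.** Put $h=\lfloor(p-2)/3\rfloor$. We use the variables $x=(x_0,\Xi,W)\in\mathbb R\times\mathbb S^h\times\mathbb S^h$ and $y=(y_0,\eta)\in\mathbb R\times\mathbb R^h$. They fit into the format, and the other coordinates get zero coefficients.

The parameters are a scalar $t$ and $u=(T,\zeta)$. Here $T:\mathbb S^h\times\mathbb R^h\to\mathbb S^h$ is a bilinear map, with $h\bar h^2$ coordinates $T_e$. The vector $\zeta=(A,b,Z)\in\mathbb S^h\times\mathbb R^h\times\mathbb S^h$ has $s=h^2+2h$ coordinates. Consider the block diagonal BMI with the blocks

$$x_0y_0I_{p-3h-1},\quad y_0(\Xi-x_0A),\quad x_0\operatorname{diag}(\eta-y_0b),\quad y_0W-T(\Xi,\eta),\quad y_0(tx_0-Z\bullet W).$$

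Its data are affine in $(u,t)$. The first block forces $x_0y_0>0$, so we may normalize $x_0=y_0=1$.

Let $O$ be a small ball around the point given by $A=Z=I$, $b=(1,\dots,1)'$ and $T(\Xi,\eta)=(\operatorname{tr}\Xi)(\sum_j\eta_j)I$. On $O$ we have $A\succ0$, $Z\succ0$ and $b>0$. Also, $T(\Xi,\eta)\succeq0$ whenever $\Xi\succeq0$ and $\eta\ge0$. Hence $\Xi\succ A$ and $\eta>b$ imply

$$T(\Xi,\eta)-T(A,b)=T(\Xi-A,\eta)+T(A,\eta-b)\succeq0.$$

This difference can be made arbitrarily small. So the BMI is solvable exactly when $t>f(u):=Z\bullet T(A,b)$.

By hypothesis, $f$ therefore has the form considered in Lemma 8, with

$$v=(X,Y,t)\in\Gamma_N\times\mathbb R,\qquad\varphi=t,\qquad\Psi=Q_H+L_H(X)-Y,$$

where $H$ is the BMI with parameters $(u,t)$.

For a function $g(u)$, let $\Delta(g)$ be the matrix with entries $\partial_{T_e}\partial_\zeta^\alpha g$. Its rows are indexed by $e$ and its columns by the $\alpha$ with $|\alpha|=3$. Its value at $u$ depends only on $[g]^4_u$. Let $\Sigma$ be the closed set of quartic forms $g$ with

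$$\operatorname{rank}\Delta(g)\le(s+1)(2\bar N+1).$$

We check that $g=g_{\delta\epsilon}$ is $\Sigma$-admissible. On a dense open set, a semialgebraic minimizer $v(u)$ in (9) is $C^4$, and so is $g$. The function $\Phi(\cdot,v(u))-g$ is nonnegative and vanishes at $u$, so $\nabla g(u)=(\nabla_u\Phi)(u,v(u))$. By affine dependence, $\partial_{T_e}\Psi=Q_e+L_e(X)$ with constant $Q_e$ and $L_e$. It follows that

$$\nabla_Tg(u)=\beta\big(\Lambda(u),\hat X(u)\big),\qquad\Lambda(u)=\Psi(u,v(u)),\quad\hat X(u)=(1,X(u)),$$

where $\beta$ is a constant bilinear map on $\mathbb S^N\times(\mathbb R\times\mathbb S^N)$.

Differentiate this identity three times in $\zeta$. In each term of Leibniz's formula, one of the two arguments is differentiated at most once. At a fixed point $u$, all columns of $\Delta(g)$ thus lie in the sum of the subspaces

$$\beta(\partial_\zeta^\alpha\Lambda,\ \mathbb R\times\mathbb S^N)\quad\text{and}\quad\beta(\mathbb S^N,\ \partial_\zeta^\alpha\hat X),\qquad|\alpha|\le1.$$

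This sum has dimension at most $(s+1)(2\bar N+1)$, as required.

By Lemma 8, $f$ is $\Sigma$-admissible. The derivatives $\partial_{T_e}f$ are linearly independent cubic forms in $\zeta$. Hence $\Delta(f)$ has rank $h\bar h^2=h^3(h+1)^2/4$. Since $s+1=(h+1)^2$, we conclude that

$$h^3/4\le2\bar N+1\le(N+1)^2.\qquad\square$$

For $m=p$ and $\bar p\le n\le p^3$, Corollary 6 attains this bound up to a constant factor.

## 4. Concluding remarks

Every BMI is equivalent to the solvability of one SDCP with $Q=-I$ and a map of Kraus form. Neither a search over $Q$ nor an inspection of ranks is needed. For $m=p$ and $n\ge\bar p$, the best worst-case order of a formulation that returns the feasible $y$ in the sense of Definition 1 is $\Theta(p^{3/2})$.

These results concern the size of formulations and do not give an efficient algorithm. The constants have not been optimized, and the bound of Theorem 5 is below $p^2$ only for large $p$.

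Three questions remain open:

1. Is the term $p$ in Theorem 5 needed when both $n$ and $m$ are much smaller than $p$?
2. What is the order of $N_{\mathcal Y}$ for general formats?
3. Does Theorem 13 extend to SDCPs that depend polynomially, with bounded degree, on the data?
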